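\documentclass[reqno,12pt]{amsart}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{openquestion}[theorem]{Open Question}

\newcommand{\st}[1]{\mathfrak{#1}}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\Q}{\mathbb{Q}}

\begin{document}

\title[Primitive graphs suffice]{Primitive Graphs Suffice in Infinite-Domain Constraint Satisfaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Bodirsky-Pinsker conjecture predicts that the Constraint Satisfaction Problem (CSP) of a reduct of a finitely bounded homogeneous structure is tractable unless the template pp-constructs the triangle. Pinsker, Rydval, Sch\"obi, Spiess, and Winkler reduced the conjecture to templates without algebraicity.

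We reduce it to undirected graphs. For any fixed $k$, these graphs can be assumed to have no algebraicity, a primitive automorphism group, and the same orbits of $k$-tuples as the random graph, and to embed every finite graph that maps to them homomorphically. The construction applies to every $\omega$-categorical template with a finite signature, and it preserves model-complete cores and the existence of finitely bounded homogeneous Ramsey expansions. Two additional relations, which do not change the CSP up to Datalog reductions, make all polymorphisms embeddings up to dummy variables.

The graph pp-constructs the triangle if and only if the original template does. Our proof of this needs no bound on the orbit growth, and it removes that hypothesis from the earlier reduction as well.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Graphs in finite-domain constraint satisfaction}
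For a structure $\st A$ with a finite relational signature, the \emph{template}, $\CSP(\st A)$ is the problem of deciding whether a given finite structure has a homomorphism to $\st A$. The problem is NP-hard if $\st A$ pp-constructs the complete graph $\st K_3$~\cite{BOP}. Bulatov~\cite{Bulatov} and Zhuk~\cite{Zhuk} proved that all other finite templates have CSPs in P.

Among finite templates, undirected graphs are very special. By the theorem of Hell and Ne\v set\v ril~\cite{HellN}, the CSP of a finite loopless graph is NP-complete unless the graph is bipartite. To represent all finite-domain CSPs, one uses directed graphs instead~\cite{FV,BDJN}.

\subsection{The Bodirsky-Pinsker conjecture}
The open part of the proposed extension of the dichotomy to infinite templates reads as follows.

\begin{conjecture}[Bodirsky and Pinsker, see~\cite{BPP,BOP}]\label{conj}
Let $\st A$ be a reduct of a countable finitely bounded homogeneous structure. If $\st A$ does not pp-construct $\st K_3$, then $\CSP(\st A)$ is in~P.
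\end{conjecture}

Pinsker, Rydval, Sch\"obi, Spiess, and Winkler~\cite{PRSSW} asked which structural and algebraic assumptions can be added to Conjecture~\ref{conj} without weakening it. They replace $\st A$ by its \emph{blow-up} $(\Q\wr\st A,\neq)$. This structure has domain $\Q\times A$. Its relations are $\neq$ and the preimages, under the second projection, of equality and of the relations of $\st A$.

By~\cite[Thm.~1.5]{PRSSW}, the blow-up has no algebraicity and is \emph{CSP-injective}: satisfiable instances have injective solutions. It stays in the scope of the conjecture, and it preserves model-complete cores and Ramsey expansions. Its CSP is Datalog-interreducible with $\CSP(\st A)$ if $\st A$ is \emph{non-contractible}, i.e., has no constant endomorphism. Finally, if the orbit growth of $\st A$ is less than doubly exponential, then the blow-up pp-constructs $\st K_3$ exactly when $\st A$ does. The expansion by
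\[
I_4:=\{(x,y,u,v)\mid x=y\Rightarrow u=v\}
\]
trades CSP-injectivity for essentially injective polymorphisms~\cite[Thm.~1.7]{PRSSW}.

\subsection{Contributions}
The blow-up keeps the entire signature of $\st A$, and $\st A$ remains visible as its quotient by an invariant equivalence relation. In particular, its automorphism group is not primitive when $|A|\geq2$. For $\omega$-categorical templates, we give a construction that has neither feature and needs no assumption on the orbit growth.

\subsubsection{Everything is a graph}
An \emph{$r$-graph} is a structure with a single $r$-ary relation $E$ that is invariant under permuting coordinates and contains only injective tuples. Thus $2$-graphs are undirected loopless graphs.

Let $P$ be a finite subset of a structure $\st M$, and let $\Aut(\st M)_P$ be its pointwise stabilizer. We call $\st M$ \emph{primitive over $P$} if, for every $n$ and every orbit $O\subseteq(M\setminus P)^n$ of $\Aut(\st M)_P$, every $\Aut(\st M)_P$-invariant equivalence relation on $O$ that relates two tuples without common entries equals $O^2$. For $P=\emptyset$, this says that $\Aut(\st M)$ is $n$-``primitive'' for all $n$ in the sense of Mottet and Pinsker~\cite{MP}. Like the absence of algebraicity, this is one of the hypotheses used in their theory of smooth approximations.

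\begin{theorem}\label{thm:main}
Let $k\geq r\geq2$, and let $\st A$ be an $\omega$-categorical structure with a finite relational signature. There is a countably infinite $\omega$-categorical $r$-graph $\st H$ with the following properties.
\begin{enumerate}
\item\label{m:age} $\st H$ has no algebraicity, and every finite $r$-graph with a homomorphism to $\st H$ embeds into $\st H$. In particular, $\st H$ is CSP-injective.
\item\label{m:random} Every $r$-graph with at most $k$ vertices embeds into $\st H$, and every isomorphism between substructures of $\st H$ with at most $k$ vertices extends to an automorphism. In particular, $\Aut(\st H)$ is $(r-1)$-transitive.
\item\label{m:prim} $\st H$ is primitive over every set of fewer than $k$ vertices.
\item\label{m:red} $\st H$ pp-constructs $\st A$. If $\st A$ is non-contractible, then $\CSP(\st H)$ and $\CSP(\st A)$ are interreducible in Datalog and in logarithmic space.
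\item\label{m:core} $\st H$ is a model-complete core if and only if $\st A$ is.
\item\label{m:hard} $\st H$ pp-constructs $\st K_3$ if and only if $\st A$ does.
\item\label{m:scope} If $\st A$ is a reduct of a homogeneous structure $\st B$ with a finite signature, then $\st H$ is a reduct of a homogeneous structure $\st B'$ with a finite signature and no algebraicity. If $\st B$ is finitely bounded, then so is $\st B'$. If $\st B$ is Ramsey, then so is $\st B'$.
\end{enumerate}
\end{theorem}

Items~\ref{m:red}, \ref{m:hard}, and~\ref{m:scope} immediately give the following.

\begin{corollary}\label{cor:conj}
For all $k\geq r\geq2$, Conjecture~\ref{conj} is equivalent to its restriction to $r$-graphs satisfying items~\ref{m:age}--\ref{m:prim} of Theorem~\ref{thm:main}. In particular, it is equivalent to its restriction to undirected graphs with a primitive automorphism group and no algebraicity.
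\end{corollary}

So the analogue of the Hell-Ne\v set\v ril theorem in this setting is the full conjecture. The degree of transitivity in item~\ref{m:random} is optimal, since an $r$-transitive $r$-graph is complete or has no edges. The bound on the number of parameters in item~\ref{m:prim} cannot be dropped either, in any construction whose output pp-constructs its input. The witness is the basic phylogeny template $(\mathbb L;|)$, which is finitely bounded, homogeneous, and tractable~\cite{BJP}.

\begin{theorem}\label{thm:limit}
Every $\omega$-categorical structure that pp-constructs $(\mathbb L;|)$ has a finite subset over which it is not primitive.
\end{theorem}

\subsubsection{Polymorphisms are embeddings}
Our second result strengthens essential injectivity. On an $r$-graph, let
\[
J:=\{(x_1,\dots,x_r,u,v)\mid E(x_1,\dots,x_r)\Rightarrow u=v\}.
\]
In the next two theorems, $\st H$ is the $r$-graph that we construct for Theorem~\ref{thm:main}.

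\begin{theorem}\label{thm:pol}
After deleting its dummy variables, every polymorphism of $(\st H,I_4,J)$ is an embedding of a power of $\st H$ into $\st H$. The structure $(\st H,I_4,J)$ has the same automorphisms as $\st H$ and satisfies items~\ref{m:red}--\ref{m:scope} of Theorem~\ref{thm:main}, with the exception of the statement on logarithmic space.
\end{theorem}

By item~\ref{m:random}, all these polymorphisms act on the orbits of $k$-tuples: they intersect the edges and the equalities of their essential arguments.

\subsubsection{Orbit growth is irrelevant}
We call a finite structure $\st K$ \emph{linked} if each of its relations $Q$ has arity at least two and, for any two distinct coordinates $i,j$, the pairs $(q_i,q_j)$ with $q\in Q$ form a connected bipartite graph on two copies of $K$. Examples are $\st K_n$ for $n\geq3$, and a finite Abelian group with the relations $x+y+z=a$. Item~\ref{m:hard} is a special case of a statement about finite-domain promise CSPs.

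\begin{theorem}\label{thm:linked}
Let $\st H^+$ be an expansion of $\st H$ by finitely many relations with quantifier-free Horn definitions. Let $\st K,\st K'$ be finite structures with the same finite signature, with $\st K$ linked. Then $\st H^+$ pp-constructs $(\st K,\st K')$ if and only if $\st A$ does.
\end{theorem}

This removes the growth hypothesis from~\cite[Thms.~1.5(8) and~1.7]{PRSSW}.

\begin{corollary}\label{cor:growth}
Let $\st A$ be $\omega$-categorical with a finite relational signature. If one of $\st A$, $(\Q\wr\st A,\neq)$, and $(\Q\wr\st A,\neq,I_4)$ pp-constructs $\st K_3$, then all three do.
\end{corollary}

\subsection{Related work}
The closest earlier work is~\cite{PRSSW}. Our graph carries a copy of the blow-up on the common neighbourhood of every $k$-clique, and our treatment of $I_4$ and $J$ extends~\cite[Prop.~3.3]{PRSSW}. Hardness criteria for $\omega$-categorical graphs and digraphs were obtained in~\cite{BBKMP,BKNP}; Corollary~\ref{cor:conj} shows that the tractability side for graphs is as difficult as in general. Bodirsky and Guzm\'an-Pro~\cite{BG} study graph sandwich problems as CSPs of infinite graphs with relations for both edges and non-edges.

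Several ingredients of the proofs are adapted from elsewhere. Rigid random gadgets are classical~\cite{HellNbook}. Universal graphs with forbidden homomorphic images go back to Cherlin, Shelah, and Shi~\cite{CSS}, and our settled sets are a labelled version of the maximal lifts of Hubi\v cka and Ne\v set\v ril~\cite{HN}. Using an independent copy of a structure for each parameter is the idea behind parametrized Fra\"iss\'e classes~\cite{CR}. The proof of Theorem~\ref{thm:linked} combines sparse incomparability with the free and indicator structures of~\cite{BBKO}; the height-1 identities of Cherlin-Shelah-Shi graphs were studied in~\cite{BMOOPW}.

\subsection{Organization of this paper}
Section~\ref{sec:prelim} collects the results we use. In Section~\ref{sec:graph} we construct $\st H$ and study its symmetries and expansions. Section~\ref{sec:proofs} contains the proofs of Theorems~\ref{thm:linked}, \ref{thm:main}, and~\ref{thm:pol}. Theorem~\ref{thm:limit} is proved in Section~\ref{sec:phylo}, and Section~\ref{sec:concl} discusses what remains open.

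\section{Preliminaries}\label{sec:prelim}

\subsection{Relational structures}
All structures are relational and countable; see~\cite{Book} for background. The domain of $\st A$ is $A$, the substructure induced on $U$ is $\st A[U]$, and $\st A\to\st B$ means that there is a homomorphism. A structure is \emph{$\omega$-categorical} if its automorphism group has finitely many orbits of $n$-tuples for each $n$; this includes finite structures. It is \emph{homogeneous} if isomorphisms between finite substructures extend to automorphisms. Its \emph{age} is the class of finite structures that embed into it. It is \emph{finitely bounded} if its signature is finite and, for some $b$, a finite structure belongs to the age whenever all its substructures of size at most $b$ do. It has \emph{no algebraicity} if the pointwise stabilizer of each finite set has only infinite orbits outside that set.

The Fra\"iss\'e limit $\st D$ of a class $\mathcal K$ with strong amalgamation has no algebraicity. In this case the class $\mathcal K^<$ of all linear orderings of members of $\mathcal K$ also has strong amalgamation, and its limit is an expansion of $\st D$.

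An $\omega$-categorical structure is a \emph{model-complete core} if every endomorphism agrees on each finite set with some automorphism. All orbits of tuples in such a structure are primitive positive (pp) definable~\cite[Thm.~4.5.1]{Book}.

We view the edges of an $r$-graph as $r$-sets. A \emph{clique} is a set of at least $r$ vertices all of whose $r$-subsets are edges. Any two vertices of a clique lie in a common edge. Hence a homomorphism between $r$-graphs maps each clique injectively onto a clique.

\subsection{Pp-constructions}
A \emph{pp-power} of $\st A$ is a structure on some $A^d$ whose relations are pp-definable in $\st A$; equality and $\bot$ are allowed as atoms. We say that $\st A$ \emph{pp-constructs} $(\st K,\st K')$ if $\st K\to\st T\to\st K'$ for some pp-power $\st T$ of $\st A$, and that it pp-constructs $\st K$ if it pp-constructs $(\st K,\st K)$. Pp-constructions compose. If $\st A$ pp-constructs $\st K$, then $\CSP(\st K)$ reduces to $\CSP(\st A)$ in logarithmic space and in Datalog~\cite{BOP,ABD}. Here a Datalog reduction is an interpretation by Datalog formulas; as usual, quotients and finitely many parameters are allowed.

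The \emph{incidence multigraph} of a finite structure joins each tuple of each relation to its entries, with one edge per coordinate. The structure is \emph{connected}, or a \emph{forest}, if this multigraph is. It has \emph{girth greater than $g$} if every cycle passes through more than $g$ tuples. For $g\geq2$, this implies that tuples are injective and that two tuples share at most one element.

\begin{theorem}[Sparse incomparability~\cite{FV,Kun}]\label{thm:sparse}
Let $\st X\not\to\st K'$ be finite structures with the same finite signature. For every $g$ there is a finite $\st Y$ of girth greater than $g$ with $\st Y\to\st X$ and $\st Y\not\to\st K'$.
\end{theorem}

\subsection{Ramsey classes}
A structure $\st Z$ is a \emph{Ramsey witness} for $(\st X,\st Y)$ if, for every $2$-colouring of the embeddings of $\st X$ into $\st Z$, there is an embedding $f\colon\st Y\to\st Z$ such that $f\circ u$ has the same colour for all embeddings $u\colon\st X\to\st Y$. A class is \emph{Ramsey} if it contains a witness for any two of its members, and a homogeneous structure is Ramsey if its age is. We use three results.
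\begin{itemize}
\item[(R1)] The class of all finite linearly ordered structures with a given finite signature is Ramsey~\cite{NR,AH}.
\item[(R2)] Let $\st B$ be homogeneous and Ramsey with a finite signature. Then so is $\st B\wr(\Q;<)$ \cite[Prop.~3.1]{PRSSW}. This is the disjoint union of copies $\st B\times\{q\}$, $q\in\Q$, expanded by the relations that compare second coordinates.
\item[(R3)] A hereditary, locally finite subclass with strong amalgamation of a Ramsey class of finite irreducible structures is Ramsey~\cite[Thm.~2.1]{HN}.
\end{itemize}
In (R3), a structure is \emph{irreducible} if any two distinct elements occur together in a tuple of some relation. A \emph{completion} of $\st C$ is an irreducible structure that receives a homomorphism from $\st C$ which embeds every irreducible substructure. A subclass $\mathcal K$ of $\mathcal R$ is \emph{locally finite} if for each $\st C_0\in\mathcal R$ there is an $n$ such that a finite structure $\st C$ has a completion in $\mathcal K$ whenever the following hold: $\st C_0$ is a completion of $\st C$; all irreducible substructures of $\st C$ belong to $\mathcal K$; and all substructures of $\st C$ of size at most $n$ have a completion in $\mathcal K$.

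\section{Encoding a template in a graph}\label{sec:graph}

Fix $k$, $r$, and $\st A$ as in Theorem~\ref{thm:main}. Let $\rho$ consist of equality and the non-empty relations of $\st A$. Let $t\geq2$ be the largest arity in $\rho$, and put $s:=k+2t$.

We also fix a homogeneous $\omega$-categorical expansion $\st B$ of $\st A$, possibly with an infinite signature. One choice is the expansion $\st A^{\mathrm{orb}}$ of $\st A$ by all orbits of tuples. We will see that $\st H$ does not depend on this choice.

\subsection{Labelled graphs}
A single gadget will encode all relations in $\rho$.

\begin{lemma}\label{lem:gadget}
There is a finite $r$-graph $\st F$ such that:
\begin{itemize}
\item[(F1)] the identity is the only endomorphism of $\st F$;
\item[(F2)] for all $u,v\in F$ there is an $s$-set $C\subseteq F\setminus\{u,v\}$ such that $C\cup\{u\}$ and $C\cup\{v\}$ are cliques;
\item[(F3)] $\st F$ has a clique of size $|\rho|(k+t)$.
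\end{itemize}
\end{lemma}

\begin{proof}
Choose each $r$-subset of $[n]$ as an edge independently with probability $1/2$, and let $n\to\infty$. For fixed $q$, with probability tending to one, every set of at most $q$ vertices has an outside vertex that forms an edge with each of its $(r-1)$-subsets. Choosing such vertices successively gives (F2) and (F3).

Put $w:=\lceil3\log_2n\rceil$. Since $n^w2^{-\binom wr}\to0$, with probability tending to one every $w$-set contains an edge. Then all fibres of endomorphisms have fewer than $w$ elements.

Fix a map $h\colon[n]\to[n]$ with such fibres that moves exactly $m\geq1$ vertices. At least $m\binom{n-2}{r-1}/r$ of the $r$-sets $e$ contain some $v$ but not $h(v)$, and these satisfy $h(e)\neq e$. Each pair $\{e,h(e)\}$ has a member in common with at most $2+2(rw)^r$ pairs $\{e',h(e')\}$. For large $n$ we can therefore select at least $m\sqrt n$ of these sets $e$ whose pairs are disjoint. For each of them, independently and with probability at least $1/4$, the set $e$ is an edge and $h(e)$ is not. At most $n^{2m}$ maps move exactly $m$ vertices, and $\sum_{m\geq1}n^{2m}(3/4)^{m\sqrt n}\to0$. This gives (F1).
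\end{proof}

Fix $\st F$ and put $\ell:=|F|$. For $R\in\rho$, choose pairwise disjoint cliques of $\st F$, and enumerate them injectively as $(p_R,\bar x_R)$, where $p_R$ has length $k$ and the length of $\bar x_R$ is the arity of $R$. We call them the \emph{roots} of $\st F$.

A \emph{base} of an $r$-graph $\st G$ is an injective $k$-tuple $p$ whose entries form a clique. Let $N(p)$ be the set of vertices $x$ outside $p$ such that $p\cup\{x\}$ is a clique. A \emph{labelling} $\lambda$ of $\st G$ consists of a map $\lambda_p\colon N(p)\to A$ for each base $p$. If $R$ is equality or a relation of $\st B$, then $\lambda$ \emph{induces} the relation
\[
R^*:=\{(p,x_1,\dots,x_j)\mid p\text{ is a base},\ x_1,\dots,x_j\in N(p),\ (\lambda_p(x_1),\dots,\lambda_p(x_j))\in R\}.
\]
We call $(\st G,\lambda)$ \emph{valid} if every homomorphism $h\colon\st F\to\st G$ is an embedding and satisfies $h(p_R,\bar x_R)\in R^*$ for all $R\in\rho$. An \emph{extension} of $(\st G,\lambda)$ is a labelled $r$-graph that contains $\st G$ as a substructure and whose labelling extends $\lambda$.

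To \emph{twist} $\lambda$ is to replace each $\lambda_p$ by $\alpha_p\circ\lambda_p$, where $\alpha_p\in\Aut(\st A)$. Twisting preserves validity. Since $\st B$ is homogeneous, two labellings of a finite $r$-graph induce the same relations $R^*$ if and only if they differ by a twist with all $\alpha_p\in\Aut(\st B)$.

Let $\Phi$ be the finite set of equality-free pp-formulas over $\{E\}$ with at most $\ell$ variables, at least one of them free, taken up to equivalence. The \emph{profile} of $U\subseteq G$ in $\st G$ records which tuples over $U$ satisfy which formulas of $\Phi$ in $\st G$. In particular, it determines $\st G[U]$.

\begin{lemma}\label{lem:glue}
Let $(\st G_1,\lambda^1)$ and $(\st G_2,\lambda^2)$ be finite and valid, and suppose that they induce the same labelled $r$-graph on $U:=G_1\cap G_2$. Then their union is a labelled $r$-graph extending both. It is valid if $|U|<s$, and also if $U$ has the same profile in $\st G_1$ and in $\st G_2$.
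\end{lemma}

\begin{proof}
Every clique of the union lies in $G_1$ or in $G_2$, which gives the first claim. Let $h$ be a homomorphism from $\st F$ to the union. If its image lies in one $G_i$, there is nothing to show. Otherwise take $u,v$ with $h(u)\in G_1\setminus U$ and $h(v)\in G_2\setminus U$. The set $C$ from (F2) is then mapped injectively into $U$, so $|U|\geq s$.

It remains to treat such an $h$ when the profiles agree. Consider the conjunction of the edges of $\st F[h^{-1}(G_2)]$, with the variables outside $h^{-1}(U)$ quantified existentially. This formula belongs to $\Phi$. It holds in $\st G_2$ under the assignment $h$, and hence also in $\st G_1$. We obtain a homomorphism $h_1\colon\st F\to\st G_1$ that agrees with $h$ on $h^{-1}(G_1)$, and symmetrically $h_2\colon\st F\to\st G_2$. Every vertex and every edge of the union, as well as the image of every root, lies in some $G_i$. So if $h$ identified two vertices, mapped a non-edge to an edge, or violated the condition on a root, then $h_1$ or $h_2$ would do the same.
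\end{proof}

\subsection{The generic graph}
A set $U$ is \emph{settled} in a finite valid $(\st G,\lambda)$ if its profile is the same in all finite valid extensions. This property is preserved under taking subsets of $U$, under finite valid extensions, and under twisting. Profiles can only grow in extensions, and a finite set has finitely many possible profiles. Hence the whole set $G$ is settled in some finite valid extension of $(\st G,\lambda)$.

The \emph{trace} of $U$ is the structure on $U$ with one relation for each $\varphi\in\Phi$, given by the profile, and with the restrictions of all relations $R^*$. Let $\mathcal K_{\st B}$ be the class of traces of settled sets. It is hereditary. As $\st B$ is $\omega$-categorical, it has finitely many members on each finite set.

The class $\mathcal K_{\st B}$ has strong amalgamation. Indeed, let $U_i$ be settled in $(\st G_i,\lambda^i)$ for $i=1,2$, and suppose that the traces agree on $U:=U_1\cap U_2$. We may assume that $G_1\cap G_2=U$. After a twist by elements of $\Aut(\st B)$, the labellings agree on $U$. The union is valid by Lemma~\ref{lem:glue}. Pass to a finite valid extension in which $U_1\cup U_2$ is settled. The traces of $U_1$ and $U_2$ are unchanged there.

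Let $\st D=\st D_{\st B}$ be the Fra\"iss\'e limit of $\mathcal K_{\st B}$, and let $\st H$ be its $\{E\}$-reduct. Both structures are infinite, $\omega$-categorical, and have no algebraicity.

\begin{proposition}[Basic properties of $\st H$]\label{prop:basic}\leavevmode
\begin{enumerate}
\item\label{b:ext} Let $U$, possibly empty, be settled in a finite valid $(\st G,\lambda)$. Every embedding of its trace into $\st D$ extends to an embedding $\st G\to\st H$ that preserves and reflects all $R^*$ and embeds the trace of every settled set into $\st D$.
\item\label{b:phi} The relation of $\st D$ named by $\varphi\in\Phi$ is defined by $\varphi$ in $\st H$.
\item\label{b:lab} The relations $R^*$ of $\st D$ are induced by a valid labelling $\Lambda$ of $\st H$ in which every $\Lambda_p$ takes each value of $A$ infinitely often.
\item\label{b:settled} Every finite $U\subseteq H$ is settled in $(\st H[V],\Lambda)$ for some finite $V\supseteq U$.
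\item\label{b:small} If $U\subseteq H$ and $|U|<s$, then the $r$-graph of any finite valid extension of $(\st H[U],\Lambda)$ has an embedding into $\st H$ that fixes $U$ pointwise.
\item\label{b:pp} For $R\in\rho$, the relation $R^*$ is pp-definable in $\st H$.
\end{enumerate}
\end{proposition}

\begin{proof}
For~\eqref{b:ext}, settle $G$ in an extension and embed the resulting trace, using the homogeneity of $\st D$.

For~\eqref{b:phi}, suppose that $\bar u$ lies in the relation named by $\varphi$. Then $\varphi(\bar u)$ holds in a finite valid graph in which the entries of $\bar u$ are settled with the trace they have in $\st D$. By~\eqref{b:ext}, $\varphi(\bar u)$ holds in $\st H$. Conversely, if $\varphi(\bar u)$ holds in $\st H$, let $V$ be a finite set containing $\bar u$ and the witnesses. Then $\st D[V]$ is a trace in some graph containing $\st H[V]$, and $\varphi(\bar u)$ holds in that graph.

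For~\eqref{b:lab}, fix a base $p$. The relations $R^*(p,\cdot)$ define a structure $\st B_p$ on the quotient of $N(p)$ by ${=^*}(p,\cdot,\cdot)$, and its age is contained in that of $\st B$. Take an embedding of a finite substructure $\st B_0$ of $\st B$ into $\st B_p$, and let $a\in B$. Let $U$ be a finite set containing $p$ and representatives of the image. Realize $\st D[U]$ as the trace of a settled set in $(\st G,\lambda)$. After a twist by an element of $\Aut(\st B)$, the map $\lambda_p$ sends the representatives to the corresponding elements of $B_0$. Add a new vertex $x$ that forms a clique with $p$, with $\lambda_p(x)=a$ and the other new labels arbitrary. The result is valid by Lemma~\ref{lem:glue}. By~\eqref{b:ext}, the embedding of $\st B_0$ extends to $a$, with a representative outside $U$. A back-and-forth argument now gives $\st B_p\cong\st B$, and the case $a\in B_0$ shows that all classes are infinite. Let $\Lambda_p$ be the quotient map followed by an isomorphism. Up to twisting, every finite part of $(\st H,\Lambda)$ has a valid extension. So $\Lambda$ is valid.

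For~\eqref{b:settled}, realize $\st D[U]$ as the trace of a settled set in $(\st G,\lambda)$ and embed $\st G$ by~\eqref{b:ext}. On the image, $\Lambda$ is a twist of $\lambda$.

For~\eqref{b:small}, glue the given extension along $U$ to the graph from~\eqref{b:settled}. Then apply Lemma~\ref{lem:glue} and~\eqref{b:ext}.

For~\eqref{b:pp}, let $\gamma_R(p,\bar y)$ be the pp-formula stating that some homomorphism from $\st F$ sends $(p_R,\bar x_R)$ to $(p,\bar y)$. We claim that $R^*(p,\bar x)$ is defined by
\[
\exists\bar y\,\Big(\gamma_R(p,\bar y)\wedge\bigwedge\nolimits_i\gamma_=(p,x_i,y_i)\Big).
\]
By validity, the formula implies $R^*(p,\bar x)$. Conversely, assume $R^*(p,\bar x)$, and let $U$ be the set of entries of $(p,\bar x)$. Add distinct new vertices $y_i$ to $\st H[U]$, together with the edges that make $p\cup\bar y$ and each $p\cup\{x_i,y_i\}$ cliques. This adds no edge inside $U$. Extend the labelling so that $y_i$ has the label $\Lambda_p(x_i)$ at $p$. The graph has at most $s$ vertices while $\st F$ has a clique of size $s+1$, so it is valid.

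Now glue a copy of $\st F$ onto $(p,\bar y)$ along its $R$-root, and a copy onto each $(p,x_i,y_i)$ along its $=$-root. The prescribed labels on such a root extend to a valid labelling of $\st F$, because of (F1), the disjointness of the roots, and the non-emptiness of the relations in $\rho$. Roots have fewer than $s$ vertices, so the result is valid by Lemma~\ref{lem:glue}. It satisfies the formula at $(p,\bar x)$, and so does $\st H$ by~\eqref{b:small}.
\end{proof}

\begin{lemma}\label{lem:aut}
A bijection $f\colon U\to U'$ between finite subsets of $H$ extends to an automorphism of $\st H$ if and only if it carries the profile of $U$ in $\st H$ onto that of $U'$, and the restriction of $\Lambda$ to $U$ onto a twist of its restriction to $U'$.
\end{lemma}

\begin{proof}
Let $g\in\Aut(\st H)$. It preserves profiles. By Proposition~\ref{prop:basic}\eqref{b:lab} and~\eqref{b:pp}, the rule $\Lambda_p(x)\mapsto\Lambda_{g(p)}(g(x))$ defines an automorphism of $\st A$ for each base $p$. So the condition is necessary.

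For sufficiency, we show that the maps satisfying the condition form a back-and-forth system. They are closed under inverses. Given such an $f$ and $v\in H$, choose a finite $V$ such that $U\cup\{v\}$ is settled in $(\st H[V],\Lambda)$. After a suitable twist of the labelling of $\st H[V]$, the map $f$ embeds the trace of $U$ into $\st D$. By Proposition~\ref{prop:basic}\eqref{b:ext}, it extends to an embedding of the trace of $U\cup\{v\}$. This extension satisfies the condition again.
\end{proof}

Expand $\st H$ by the relations defined by $\Phi$ and by the relations $R^*$ that $\Lambda$ induces for equality and the relations of $\st A^{\mathrm{orb}}$. By Lemma~\ref{lem:aut}, this expansion is homogeneous and has the same automorphisms as $\st H$. Its age is $\mathcal K_{\st A^{\mathrm{orb}}}$ by Proposition~\ref{prop:basic}\eqref{b:ext} and~\eqref{b:settled}. Therefore \emph{$\st H$ is independent of $\st B$ up to isomorphism, and $\Aut(\st H)=\Aut(\st D)$ if $\st B=\st A^{\mathrm{orb}}$.}

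\subsection{Primitivity and finite boundedness}
Both properties, and later the Ramsey property, follow from one local-to-global principle.

\begin{lemma}[Patching]\label{lem:patch}
Let $\mathcal U$ be a family of subsets of a finite set $X$ that covers $X$ and is closed under subsets. For $U\in\mathcal U$, let $\st X_U\in\mathcal K_{\st B}$ have domain $U$. Let $\st G$ be the $r$-graph on $X$ formed by the edges of all $\st X_U$. Suppose that:
\begin{itemize}
\item[(P1)] for every union $X'$ of at most $\ell$ members of $\mathcal U$, some map $X'\to D$ embeds $\st X_U$ into $\st D$ for all $U\in\mathcal U$ with $U\subseteq X'$;
\item[(P2)] all cliques of $\st G$ of size at most $k+t$ belong to $\mathcal U$, and $\st G$ has a labelling $\lambda$ that induces the relations $R^*$ of $\st X_U$ on each $U\in\mathcal U$.
\end{itemize}
Then some injective map $X\to D$ embeds every $\st X_U$ into $\st D$.
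\end{lemma}

\begin{proof}
By (P1), the structures $\st X_U$ agree on intersections, so $\st G[U]$ is the $\{E\}$-reduct of $\st X_U$. Realize each $\st X_U$ as the trace of a settled set in a finite valid labelled graph $\st G_U$. After twisting by elements of $\Aut(\st B)$, it extends $(\st G[U],\lambda)$. Take the sets $G_U\setminus U$ disjoint from each other and from $X$, and let $\st W$ be the union of the graphs $\st G_U$. Both $\st G$ and all $\st G_U$ are substructures of $\st W$. A clique that meets $G_U\setminus U$ lies in $G_U$, and all other cliques lie in $X$. Thus the labellings combine to a labelling of $\st W$.

We show that it is valid. Let $h\colon\st F\to\st W$ be a homomorphism. There is a set $X'$ as in (P1) such that the image of $h$ lies in
\[
W':=\bigcup\{G_U\mid U\in\mathcal U,\ U\subseteq X'\}.
\]
By (P2), each clique in $W'$ of size at most $k+t$, in particular each edge, lies in some $G_U$ with $U\subseteq X'$. Take the map given by (P1), and extend it to each of these $G_U$ by Proposition~\ref{prop:basic}\eqref{b:ext}. This gives a homomorphism $w\colon\st W[W']\to\st H$ that reflects the relations $R^*$ on each such $G_U$. Since $(\st H,\Lambda)$ is valid, $w\circ h$ is an embedding and satisfies the conditions on the roots. Hence the same is true of $h$.

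Each $U\in\mathcal U$ is settled in $\st W$ with trace $\st X_U$, because $\st W$ is a valid extension of $\st G_U$. It remains to embed $\st W$ by Proposition~\ref{prop:basic}\eqref{b:ext}.
\end{proof}

\begin{proposition}\label{prop:prim}
$\st H$ is primitive over every $P\subseteq H$ with $|P|<k$.
\end{proposition}

\begin{proof}
Take $\st B=\st A^{\mathrm{orb}}$, so that $\Aut(\st D)=\Aut(\st H)$. Let $\sim$ be an invariant equivalence relation on an orbit $O\subseteq(H\setminus P)^n$ of $\Aut(\st H)_P$, and let $a\sim b$ be disjoint. By strong amalgamation over $P$, any two tuples of $O$ are both disjoint from a third. So it suffices to show $c\sim c'$ for disjoint $c,c'\in O$.

Put $m:=2\ell+1$. Let $X$ consist of $P$ and of disjoint new tuples $z_i$, $i\in\mathbb Z_m$, with the same equalities between entries as $a$. Let $\mathcal U$ consist of the subsets of the sets $M_i:=P\cup z_i\cup z_{i+1}$. Define $e_i\colon M_i\to H$ to fix $P$ and to send $(z_i,z_{i+1})$ to $(a,b)$ if $i\neq m-1$, and to $(c',c)$ if $i=m-1$. Pull back the structure of $\st D$ along $e_i$. These structures agree on overlaps since $a,b,c,c'\in O$.

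A union of $\ell$ members of $\mathcal U$ misses some $z_j$. The other tuples form a path. We can map them to $O$ one after another, composing each $e_i$ with a suitable element of $\Aut(\st H)_P$. This gives (P1).

Since $m\geq4$, every clique lies in some $M_i$. A base $p$ has an entry outside $P$, say in $z_i$. So $p\cup\{x\}$ lies in $M_{i-1}$ or in $M_i$ for each $x\in N(p)$. On each of these two sets that contains $p$, pull back the labels at $p$ from $\Lambda$. If both contain $p$, then by Lemma~\ref{lem:aut} the two pullbacks differ on $P\cup z_i$ by an automorphism of $\st A$, and we merge them after a twist. This gives (P2).

Apply Lemma~\ref{lem:patch}. After composing with an automorphism, the resulting map $e$ agrees with $e_{m-1}$ on $M_{m-1}$. For $i\neq m-1$, the pair $(e(z_i),e(z_{i+1}))$ then lies in the $\Aut(\st H)_P$-orbit of $(a,b)$. Hence $c=e(z_0)\sim\dots\sim e(z_{m-1})=c'$.
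\end{proof}

\begin{proposition}\label{prop:fb}
If $\st B$ is finitely bounded, then so is $\st D$.
\end{proposition}

\begin{proof}
The signature of $\st D$ is finite. Let $m\geq k+t$ bound its arities, and let $b$ witness the finite boundedness of $\st B$. Let $\st X$ be a finite structure all of whose substructures of size at most $\ell m+b$ belong to $\mathcal K_{\st B}$. Let $\mathcal U$ consist of the subsets of size at most $m$, with their induced structures. Then (P1) holds, and so does the first part of (P2).

The relations $R^*(p,\cdot)$ hold only for bases $p$ and only within $N(p)$. For each base, ${=^*}(p,\cdot,\cdot)$ is an equivalence relation on $N(p)$ compatible with all $R^*(p,\cdot)$, and all substructures of the quotient of size at most $b$ embed into $\st B$. Indeed, a failure of any of these statements would be visible on at most $\ell m+b$ points. Hence the quotient embeds into $\st B$, which gives the labelling required in (P2). The map from Lemma~\ref{lem:patch} embeds all substructures of size at most $m$, so it embeds $\st X$.
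\end{proof}

\subsection{The Ramsey property}

\begin{proposition}\label{prop:ramsey}
If $\st B$ has a finite signature and is Ramsey, then $\mathcal K_{\st B}^<$ is Ramsey.
\end{proposition}

\begin{proof}
We first build an ambient Ramsey class. A \emph{concrete structure} is a finite linearly ordered set $X$ with arbitrary relations for the symbols $\varphi\in\Phi$ and a partial map $\mu\colon X^k\times X\to B$. Its \emph{abstraction} replaces $\mu$ by the relations $R^*$, where $R^*(p,\bar x)$ holds if all $\mu(p,x_i)$ are defined and form a tuple of $R$. Let $\mathcal R$ be the class of all abstractions. It contains $\mathcal K_{\st B}^<$, and its members are irreducible because they are linearly ordered.

\smallskip\noindent\emph{The class $\mathcal R$ is Ramsey.}
Let $\st X,\st Y\in\mathcal R$ arise from $\mu_X,\mu_Y$. Choose rationals $q_p$, $p\in X^k$, that increase with the lexicographic order. Let $\widehat{\st X}$ be the substructure of $\st B\wr(\Q;<)$ on the points $(\mu_X(p,x),q_p)$, and define $\widehat{\st Y}$ in the same way. Each embedding $u\colon\st X\to\st Y$ induces an embedding
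\[
\hat u\colon\widehat{\st X}\to\widehat{\st Y},\qquad(\mu_X(p,x),q_p)\mapsto(\mu_Y(u(p),u(x)),q_{u(p)}).
\]
By (R2), some finite substructure $\widehat{\st Z}$ of $\st B\wr(\Q;<)$ is a Ramsey witness for $(\widehat{\st X},\widehat{\st Y})$. Let $Z\subseteq B$ be its set of first coordinates. Each embedding $e\colon\widehat{\st X}\to\widehat{\st Z}$ gives a concrete structure $\st X_e$ with abstraction $\st X$: its value at $(p,x)$ is the first coordinate of $e(\mu_X(p,x),q_p)$. Define $\st Y_f$ similarly for embeddings $f\colon\widehat{\st Y}\to\widehat{\st Z}$. Every embedding $u\colon\st X\to\st Y$ is then a value-preserving embedding $\st X_{f\circ\hat u}\to\st Y_f$.

Concrete structures with values in $Z$ form a Ramsey class. To see this, use one $(k+1)$-ary relation for each value and apply (R1); if a tuple of the witness receives several values, leave it undefined. Take a $Z$-valued concrete structure $\st Y'$ containing all $\st Y_f$, and apply the Ramsey property once for each $e$. We obtain a concrete structure $\st C$ with the following property. For every $2$-colouring of the embeddings of $\st X$ into the abstraction of $\st C$, there is a copy of $\st Y'$ in which, for each $e$, all value-preserving embeddings of $\st X_e$ have one colour $\chi(e)$. By the choice of $\widehat{\st Z}$, there is an $f$ for which $\chi(f\circ\hat u)$ does not depend on $u$. The corresponding copy of $\st Y_f$ is a monochromatic copy of $\st Y$.

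\smallskip\noindent\emph{The class $\mathcal K_{\st B}^<$ is locally finite in $\mathcal R$.}
Given $\st C_0\in\mathcal R$, arising from $\mu$, put $n:=\ell|C_0|$. Let $\st C$ satisfy the three conditions in the definition, and let $f\colon\st C\to\st C_0$ witness the first. Let $\mathcal U$ consist of the irreducible subsets of $\st C$, with their induced structures without $<$. These subsets have at most $|C_0|$ elements. They are linearly ordered by $<$, so $\mathcal U$ is closed under subsets.

The completions of the substructures of size at most $n$ give (P1). Every clique is irreducible. Since $f$ embeds each member of $\mathcal U$, the rule $\lambda_p(x):=\mu(f(p),f(x))$ defines a labelling as in (P2). By Lemma~\ref{lem:patch}, an injection $C\to D$ embeds every member of $\mathcal U$. The relation $<$ of $\st C$ is acyclic because $f$ maps it into a linear order. Extend it to a linear order and transfer this order to the image of $C$ in $\st D$. Every tuple in a relation of $\st C$ spans an irreducible substructure, so the result is a completion of $\st C$ in $\mathcal K_{\st B}^<$.

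The proposition now follows from (R3).
\end{proof}

\section{Preserving the tractability border}\label{sec:proofs}

\subsection{Linked templates}
One direction of Theorem~\ref{thm:linked} comes from the following observation.

\begin{lemma}\label{lem:constructs}
$\st H$ pp-constructs $\st A$, and $(\st H,\neq,I_4)$ pp-constructs $(\Q\wr\st A,\neq,I_4)$.
\end{lemma}

\begin{proof}
On $H^{k+1}$, interpret each $R\in\rho$ by the tuples $((p,x_1),\dots,(p,x_j))$ with $R^*(p,\bar x)$, and keep the empty relations of $\st A$ empty. This is a pp-power of $\st H$ by Proposition~\ref{prop:basic}\eqref{b:pp}. By Proposition~\ref{prop:basic}\eqref{b:lab}, it is a disjoint union of isolated points and of copies $\{p\}\times N(p)$ of $\Q\wr\st A$. Its reduct to the signature of $\st A$ is thus homomorphically equivalent to $\st A$. For the second claim, also define $\neq$ and $I_4$ within each copy.
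\end{proof}

Let $\st K$ be linked, and let $\st Y$ be a finite structure with the same signature. For any structure $\st S$, define $\st Y\otimes\st S$ as follows. Take a copy of the power $\st S^K$ for each $y\in Y$. For each tuple $c$ of $\st Y$, take a copy of $\st S^{Q_c}$, where $Q_c$ is the relation of $\st K$ corresponding to the one in which $c$ occurs. Identify each $u$ in the copy of the entry $c_i$ with $u\circ\pr_i$ in the copy of $c$. We call the images of these copies \emph{blocks}.

\begin{proposition}\label{prop:sparse}
Let $\st S$ be a finite non-empty substructure of $\st H$, and let $\st Z$ be a finite non-empty substructure of $\st A$ containing all labels of $(\st S,\Lambda)$. Suppose that $\st Y$ is connected, has at least one tuple, and has girth greater than $2^\ell$. If $\st Y\otimes\st Z\to\st A$, then there is a map $\st Y\otimes\st S\to\st H$ that embeds each of the powers from which $\st Y\otimes\st S$ is built.
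\end{proposition}

\begin{proof}
Put $\st W:=\st Y\otimes\st S$, and fix a homomorphism $\eta\colon\st Y\otimes\st Z\to\st A$.

\smallskip\noindent\emph{The blocks.}
Since $\st K$ is linked, each $\pr_i\colon Q_c\to K$ is surjective, so $u\mapsto u\circ\pr_i$ is an embedding $\st S^K\to\st S^{Q_c}$. Moreover, for $i\neq j$, the equation $u\circ\pr_i=v\circ\pr_j$ forces $u$ and $v$ to be the same constant function. Thus all blocks share one copy of $\st S$, formed by the constant functions. Every other vertex of $\st W$ has a unique \emph{home}. The home is either a tuple $c$, and then the vertex lies only in the block of $c$; or it is an element $y$, and then the vertex lies exactly in the blocks of $y$ and of the tuples containing $y$.

The blocks of two tuples therefore meet in the block of their common element if they have one, and in the constants otherwise. It follows that $\st W$ is an $r$-graph into which each of the powers is embedded. By Proposition~\ref{prop:basic}\eqref{b:ext}, it suffices to find a valid labelling of $\st W$.

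Every clique of $\st W$ lies in the block of a tuple. This is clear if one of its vertices has a tuple as its home. Otherwise, the homes of its non-constant vertices are elements of $Y$, any two of which occur in a common tuple. As the girth exceeds $3$, they all occur in one tuple.

\smallskip\noindent\emph{Evaluation on forests.}
Let $\st Y_0$ be a forest formed by some of the tuples of $\st Y$. For a tuple $c$ of $\st Y_0$ and $q\in Q_c$, there is a homomorphism $g\colon\st Y_0\to\st K$ with $g(c)=q$, because all projections of the relations of $\st K$ are surjective. Any homomorphism $g\colon\st Y_0\to\st K$ gives a well-defined map $\ev_g$ from the union of the blocks of $\st Y_0$ to $S$. It sends $u$ in the block of a tuple $c'$ to $u(g(c'))$, and it is a homomorphism on each block.

Now let $h\colon\st F\to\st W$ be a homomorphism, let $c$ be any tuple of $\st Y$, and let $q\in Q_c$. For each edge of $\st F$, choose a tuple whose block contains its image. Together with $c$, these are at most $2^\ell$ tuples, so they form a forest. Choosing $g$ with $g(c)=q$, we obtain a homomorphism $h_{c,q}:=\ev_g\circ h\colon\st F\to\st S$ with
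\begin{equation}\label{eq:eval}
h_{c,q}(v)=h(v)(q)\quad\text{whenever $h(v)$ lies in the block of $c$.}
\end{equation}
Since $(\st S,\Lambda)$ is valid, $h_{c,q}$ is an embedding. So $h$ is injective. If $h$ mapped a non-edge to an edge, then this edge would lie in the block of some $c$, and $h_{c,q}$ would map the non-edge to an edge too. Hence $h$ is an embedding.

It remains to define $\lambda_p$ for each base $p$ of $\st W$, and to check the condition on the $R$-root for every $h\colon\st F\to\st W$ with $h(p_R)=p$. In both cases below, $c$ denotes a tuple whose block contains the clique $h(p_R,\bar x_R)$.

\smallskip\noindent\emph{Case 1: all entries of $p$ are constant.}
View $p$ as a base of $\st S$. If $x\in N(p)$ is regarded as a function in some block, then all its values lie in the set $N(p)$ of $\st S$. So $\Lambda_p\circ x$ is an element of the corresponding block of $\st Y\otimes\st Z$. Put
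\[
\lambda_p(x):=\eta(\Lambda_p\circ x).
\]
This is compatible with the identifications between blocks. For each $q\in Q_c$, we have $h_{c,q}(p_R)=p$, and so $\Lambda_p(h_{c,q}(\bar x_R))\in R$. By~\eqref{eq:eval}, the functions $\Lambda_p\circ h(x)$, for $x$ in $\bar x_R$, satisfy $R$ in every coordinate. Therefore their images under $\eta$ satisfy $R$.

\smallskip\noindent\emph{Case 2: $p$ has a non-constant entry.}
The tuples whose blocks contain this entry form a forest: there is only one, or they are the tuples through one element of $Y$. Fix a homomorphism $g$ from this forest to $\st K$, depending only on $p$. Every clique containing $p$ lies in one of these blocks, so we can put
\[
\lambda_p(x):=\Lambda_{\ev_g(p)}(\ev_g(x)).
\]
By~\eqref{eq:eval}, $\ev_g\circ h$ agrees on the $R$-root with $h_{c,g(c)}$. The required condition follows from the validity of $(\st S,\Lambda)$.
\end{proof}

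\begin{proof}[Proof of Theorem~\ref{thm:linked}]
If $\st A$ pp-constructs $(\st K,\st K')$, then so does $\st H^+$ by Lemma~\ref{lem:constructs}. Conversely, let $\st T$ be a pp-power of $\st H^+$ with $\st T\to\st K'$, and let $\kappa=(\kappa_1,\dots,\kappa_d)\colon\st K\to\st T$ be a homomorphism. Choose a finite $S\subseteq H$ containing all values of the $\kappa_i$, as well as witnesses for the defining formulas of $\st T$ at the images of all tuples of $\st K$. Put $\st S:=\st H[S]$ and $\st S^+:=\st H^+[S]$, and choose $\st Z$ as in Proposition~\ref{prop:sparse}.

Define a structure $\st T_A$ on the set of all maps $Z^K\to A$. For a relation $Q$ of $\st K$, a tuple $(f_1,\dots,f_j)$ belongs to the corresponding relation of $\st T_A$ if there is a homomorphism $f\colon\st Z^Q\to\st A$ with $f_i(u)=f(u\circ\pr_i)$ for all $i$ and $u$. This is a pp-power of $\st A$. Sending $a\in K$ to evaluation at $a$ gives $\st K\to\st T_A$. It remains to prove $\st T_A\to\st K'$.

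Suppose not. As $K'$ is finite, compactness gives a finite substructure of $\st T_A$ without a homomorphism to $\st K'$. Apply Theorem~\ref{thm:sparse} and pass to a component. We obtain a connected $\st Y$ of girth greater than $2^\ell$ with $\st Y\to\st T_A$ and $\st Y\not\to\st K'$. In particular, $\st Y$ has a tuple. By the definition of $\st T_A$, we have $\st Y\otimes\st Z\to\st A$.

Let $\iota$ be the map given by Proposition~\ref{prop:sparse}. Quantifier-free Horn formulas are preserved by products and by embeddings. Hence $\iota$ is a homomorphism from each power $(\st S^+)^{Q_c}$ to $\st H^+$. Send $y\in Y$ to $(\iota(\kappa_1),\dots,\iota(\kappa_d))$, where the $\kappa_i\in S^K$ are taken in the block of $y$. For a tuple $c$, the functions $\kappa_i\circ\pr_j$ satisfy the relevant defining formula of $\st T$ in $(\st S^+)^{Q_c}$, since they do so in every coordinate. Thus we have defined a homomorphism $\st Y\to\st T$, which contradicts $\st Y\not\to\st K'$.
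\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:growth}]
Each of $(\st H,\neq,I_4)$, $(\Q\wr\st A,\neq,I_4)$, $(\Q\wr\st A,\neq)$, and $\st A$ pp-constructs the next, the first by Lemma~\ref{lem:constructs}. By Theorem~\ref{thm:linked}, if the first pp-constructs $\st K_3$, then so does the last.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:pol}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Item~\ref{m:prim} is Proposition~\ref{prop:prim}, and item~\ref{m:hard} follows from Theorem~\ref{thm:linked}.

\smallskip\noindent\emph{Proof of item~\ref{m:age}.}
We have seen that $\st H$ has no algebraicity. Let $g\colon\st G\to\st H$ be a homomorphism from a finite $r$-graph. Then $\lambda_p:=\Lambda_{g(p)}\circ g$ is a valid labelling of $\st G$, so $\st G$ embeds by Proposition~\ref{prop:basic}\eqref{b:ext}. For CSP-injectivity, apply this to the symmetric closure of a satisfiable instance.

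\smallskip\noindent\emph{Proof of item~\ref{m:random}.}
An $r$-graph with at most $k$ vertices has no labels and is valid, so it embeds. Let $f\colon\st H[U]\to\st H[U']$ be an isomorphism with $|U|\leq k$. By Proposition~\ref{prop:basic}\eqref{b:small}, $f$ extends to an embedding of any finite $\st H[V]$ with $V\supseteq U$. The same holds for $f^{-1}$, so $f$ matches the profiles. Now apply Lemma~\ref{lem:aut}.

\smallskip\noindent\emph{Proof of item~\ref{m:red}.}
By Lemma~\ref{lem:constructs}, it remains to reduce $\CSP(\st H)$ to $\CSP(\st A)$. Let $\st G$ be the symmetric closure of an instance. Call $\st G$ \emph{defective} if some tuple of $E$ has a repeated entry, or if some homomorphism $\st F\to\st G$ identifies two vertices or maps a non-edge to an edge. This is an existential positive condition, and defective instances are unsatisfiable.

Use $G^{k+1}$ as the set of variables. For every homomorphism $h\colon\st F\to\st G$ and every $R\in\rho$, impose $R$ on the variables $(h(p_R),h(x))$, where $x$ runs through $\bar x_R$. Factor by the equivalence relation generated by the equality constraints. If $\st G$ is defective, also put all tuples into all relations; the output is then unsatisfiable because $\st A$ is non-contractible. If $\st G$ is not defective, then the output is satisfiable exactly when $\st G$ has a valid labelling, that is, when $\st G\to\st H$. The reduction is existential positive apart from one equivalence closure. So it is definable in Datalog, and computable in logarithmic space by~\cite{Reingold}.

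\smallskip\noindent\emph{Proof of item~\ref{m:core}.}
The gadget $\st F$ has a valid labelling. It has an edge and, by (F1), a non-edge. Since $r\leq k$, Proposition~\ref{prop:basic}\eqref{b:small} shows that every $r$-subset of $H$ lies in a copy of $\st F$. By validity, every endomorphism of $\st H$ embeds these copies. Hence \emph{every endomorphism of $\st H$ is an embedding.}

Suppose that $\st A$ is a model-complete core. Let $e$ be an endomorphism of $\st H$, and let $U\subseteq H$ be finite. For each base $p$, the rule $\Lambda_p(x)\mapsto\Lambda_{e(p)}(e(x))$ defines an endomorphism of $\st A$, by Proposition~\ref{prop:basic}\eqref{b:lab} and~\eqref{b:pp}. On each finite set it agrees with an automorphism. Choose a finite $V$ such that $U$ is settled in $(\st H[V],\Lambda)$. Then $e$ maps this labelled graph isomorphically onto a twist of $(\st H[e(V)],\Lambda)$. So $e(U)$ is settled there, and $e$ matches the profiles of $U$ and $e(U)$ in $\st H$. By Lemma~\ref{lem:aut}, $e|_U$ extends to an automorphism.

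Suppose conversely that $\st H$ is a model-complete core. Let $g$ be an endomorphism of $\st A$, and let $\bar a$ be a tuple over $A$. Choose $(p,\bar x)$ with $\Lambda_p(\bar x)=\bar a$. Take a pp-definition of its orbit and a finite $V\subseteq H$ containing $(p,\bar x)$ and the witnesses. The labelling of $\st H[V]$ obtained by composing all labels with $g$ is valid. Let $\iota$ be an embedding of this labelled graph as in Proposition~\ref{prop:basic}\eqref{b:ext}. Then $\iota(p,\bar x)$ lies in the orbit of $(p,\bar x)$, while $\Lambda_{\iota(p)}(\iota(\bar x))$ lies in the orbit of $g(\bar a)$. By Lemma~\ref{lem:aut}, $\bar a$ and $g(\bar a)$ lie in the same orbit of $\Aut(\st A)$.

\smallskip\noindent\emph{Proof of item~\ref{m:scope}.}
The structure $\st B$ is $\omega$-categorical, so we may use it in the construction. Let $\st B'$ be the Fra\"iss\'e limit of $\mathcal K_{\st B}^<$. It is a homogeneous expansion of $\st H$ with a finite signature and no algebraicity. The remaining claims follow from Propositions~\ref{prop:fb} and~\ref{prop:ramsey}, since being a linear order can be checked on triples.
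\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pol}]
Let $f$ be a polymorphism of $(\st H,I_4,J)$. It preserves $E$, so it is not constant. After deleting dummy variables, it depends on each of its $m$ arguments. For each $i$, choose $u^i,v^i\in H^m$ that differ only in coordinate $i$ and satisfy $f(u^i)\neq f(v^i)$. If $x,y\in H^m$ differ in coordinate $i$, then $(x,y,u^i,v^i)$ satisfies $I_4$ in every coordinate, so $f(x)\neq f(y)$. If $x^1,\dots,x^r\in H^m$ do not form an edge in coordinate $i$, then $(x^1,\dots,x^r,u^i,v^i)$ satisfies $J$ in every coordinate, so their images do not form an edge. Thus $f$ is an embedding.

The relations $I_4$ and $J$ are quantifier-free definable, and all endomorphisms of $\st H$ are embeddings. Hence the expansion has the same automorphisms and endomorphisms as $\st H$, which gives item~\ref{m:core}. For item~\ref{m:scope}, add both relations to $\st B'$. Item~\ref{m:hard} follows from Theorem~\ref{thm:linked}.

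For item~\ref{m:red}, it suffices to reduce $\CSP(\st H,I_4,J)$ to $\CSP(\st H)$. Given an instance, compute in Datalog the least equivalence relation $\approx$ such that $u\approx v$ whenever
\begin{itemize}
\item there is a constraint $I_4(x,y,u,v)$ with $x\approx y$, or
\item there is a constraint $J(\bar x,u,v)$ such that a permutation of $\bar x$ is componentwise equivalent to a tuple of $E$.
\end{itemize}
Output the $\{E\}$-reduct of the quotient by $\approx$. Every solution of the instance is constant on the classes, so it gives a solution of the output. Conversely, if the output is satisfiable, then its symmetric closure embeds into $\st H$ by item~\ref{m:age}. By the definition of $\approx$, this embedding satisfies all $I_4$- and $J$-constraints.
\end{proof}

\section{Case study: trees and the limits of primitivity}\label{sec:phylo}

The age of the homogeneous structure $(\mathbb L;|)$ consists of the leaf sets of finite rooted binary trees, where $xy|z$ means that $z$ is not a descendant of the youngest common ancestor of $x$ and $y$. For fixed $z$, the condition ``$x=y$ or $xy|z$'' defines an equivalence relation. If $zy|x$, then $x$ and $y$ are not equivalent.

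\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Let $\st M$ be $\omega$-categorical, and let $\st T$ be a pp-power on $M^d$ that is homomorphically equivalent to $(\mathbb L;|)$. Let $L_0$ be the set of eventually zero binary sequences, with $xy|z$ if $x$ shares a longer prefix with $y$ than with $z$. This structure embeds into $(\mathbb L;|)$, so there is a homomorphism $g=(g_1,\dots,g_d)$ from it to $\st T$.

For $z\in L_0$, let $\sim_z$ be the equivalence relation on $T$ generated by the pairs $(a,b)$ with $ab|g(z)$. It is invariant under all automorphisms of $\st M$ that fix $g(z)$. If $xy|z$, then $g(x)\sim_zg(y)$. If $zy|x$, then $g(x)\not\sim_zg(y)$, as one sees by applying a homomorphism from $\st T$ to $(\mathbb L;|)$.

A \emph{cone} is the set of sequences in $L_0$ with a given finite prefix. A set is \emph{somewhere dense} if it meets every subcone of some cone, and \emph{nowhere dense} otherwise. Finite unions of nowhere dense sets are nowhere dense. Choose a maximal $I\subseteq[d]$ for which there is a somewhere dense set $\Delta$ on which all $g_i$, $i\in I$, are constant. Say $\Delta$ meets every subcone of the cone $C$. By maximality, $\{x\in\Delta\mid g_j(x)=a\}$ is nowhere dense for all $j\notin I$ and $a\in M$.

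Fix $z\in C$. Let $P$ consist of the entries of $g(z)$ and the constant values of the $g_i$, $i\in I$. Let $C_1,C_2,\dots$ be the subcones of $C$ that branch off $z$ at successive positions. Two points of the same $C_i$ have $\sim_z$-equivalent images, and points of different $C_i$ do not. In particular, $I\neq[d]$. Write $g'(x):=(g_j(x))_{j\notin I}$.

In each $\Delta\cap C_i$ we can choose infinitely many points whose tuples $g'(x)$ avoid $P$ and are pairwise disjoint, because each step excludes only a nowhere dense set. The group $\Aut(\st M)_P$ has finitely many orbits of such tuples. So two of the chosen points, $x_i$ and $y_i$, have $g'(x_i)$ and $g'(y_i)$ in a common orbit $O_i$. Moreover, $O_i=O_j$ for some $i\neq j$. After filling in the constant coordinates, $\sim_z$ induces an $\Aut(\st M)_P$-invariant equivalence relation on $O_i$. It relates the disjoint tuples $g'(x_i)$ and $g'(y_i)$, but it does not relate $g'(x_i)$ and $g'(x_j)$. Thus $\st M$ is not primitive over $P$.
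\end{proof}

\section{Conclusion and outlook}\label{sec:concl}

By Corollary~\ref{cor:conj}, a proof of Conjecture~\ref{conj} may assume that the template is a primitive graph without algebraicity. If the conjecture fails, then it fails for such a graph. We close with two comments on the reach of the construction.

\subsection{Linkedness is necessary}
Theorem~\ref{thm:linked} does not extend to all finite $\st K$. Join $(x,y)$ to $(y,x)$ whenever $x$ and $y$ are distinct vertices in a common edge of $\st H$. This gives a pp-power that is homomorphically equivalent to $\st K_2$. On the other hand, $(\Q;<)$ does not pp-construct $\st K_2$: it has the commutative polymorphism $\min$, whereas $\st K_2$ has no commutative binary polymorphism.

\subsection{Which further assumptions are free?}
It was asked in~\cite[Sect.~6.1]{PRSSW} whether one may assume that the template has a finitely bounded homogeneous Ramsey expansion. Such expansions do not always exist, by a recent example of Bodirsky, Hubi\v cka, and Kone\v cn\'y~\cite{BHK}. Theorem~\ref{thm:main} transfers a Ramsey expansion when one is given, but it does not answer that question.

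By Theorem~\ref{thm:limit}, a positive answer to the next question cannot come from a construction whose output always pp-constructs its input.

\begin{openquestion}
Is Conjecture~\ref{conj} equivalent to its restriction to templates that have no algebraicity and are primitive over every finite set?
\end{openquestion}

\begin{thebibliography}{99}

\bibitem{AH} F.~G. Abramson and L.~A. Harrington. Models without indiscernibles. \emph{J. Symb. Log.} 43, 1978.

\bibitem{ABD} A.~Atserias, A.~Bulatov, and A.~Dawar. Affine systems of equations and counting infinitary logic. \emph{Theoret. Comput. Sci.} 410, 2009.

\bibitem{BBKMP} L.~Barto, B.~Bodor, M.~Kozik, A.~Mottet, and M.~Pinsker. Symmetries of graphs and structures that fail to interpret a finite thing. In \emph{LICS}, 2023. arXiv:2302.12112.

\bibitem{BBKO} L.~Barto, J.~Bul\'in, A.~Krokhin, and J.~Opr\v sal. Algebraic approach to promise constraint satisfaction. \emph{J. ACM} 68, 2021.

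\bibitem{BOP} L.~Barto, J.~Opr\v sal, and M.~Pinsker. The wonderland of reflections. \emph{Israel J. Math.} 223, 2018.

\bibitem{Book} M.~Bodirsky. \emph{Complexity of Infinite-Domain Constraint Satisfaction}. Cambridge University Press, 2021.

\bibitem{BG} M.~Bodirsky and S.~Guzm\'an-Pro. A CSP approach to graph sandwich problems. arXiv:2510.09128, 2025.

\bibitem{BHK} M.~Bodirsky, J.~Hubi\v cka, and M.~Kone\v cn\'y. A counterexample to the Ramsey expansion conjecture. arXiv:2612.28215, 2026.

\bibitem{BJP} M.~Bodirsky, P.~Jonsson, and T.~V. Pham. The complexity of phylogeny constraint satisfaction problems. \emph{ACM Trans. Comput. Log.} 18, 2017.

\bibitem{BMOOPW} M.~Bodirsky, A.~Mottet, M.~Ol\v s\'ak, J.~Opr\v sal, M.~Pinsker, and R.~Willard. $\omega$-categorical structures avoiding height~1 identities. \emph{Trans. Amer. Math. Soc.} 374, 2021.

\bibitem{BPP} M.~Bodirsky, M.~Pinsker, and A.~Pongr\'acz. Projective clone homomorphisms. \emph{J. Symb. Log.} 86, 2021.

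\bibitem{BKNP} J.~Brunar, M.~Kozik, T.~Nagy, and M.~Pinsker. The sorrows of a smooth digraph: the first hardness criterion for infinite directed graph-colouring problems. arXiv:2501.17060, 2025.

\bibitem{Bulatov} A.~Bulatov. A dichotomy theorem for nonuniform CSPs. In \emph{FOCS}, 2017.

\bibitem{BDJN} J.~Bul\'in, D.~Deli\'c, M.~Jackson, and T.~Niven. A finer reduction of constraint problems to digraphs. \emph{Log. Methods Comput. Sci.} 11, 2015.

\bibitem{CSS} G.~Cherlin, S.~Shelah, and N.~Shi. Universal graphs with forbidden subgraphs and algebraic closure. \emph{Adv. Appl. Math.} 22, 1999.

\bibitem{CR} A.~Chernikov and N.~Ramsey. On model-theoretic tree properties. \emph{J. Math. Log.} 16, 2016.

\bibitem{FV} T.~Feder and M.~Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory. \emph{SIAM J. Comput.} 28, 1998.

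\bibitem{HellN} P.~Hell and J.~Ne\v set\v ril. On the complexity of $H$-coloring. \emph{J. Combin. Theory Ser. B} 48, 1990.

\bibitem{HellNbook} P.~Hell and J.~Ne\v set\v ril. \emph{Graphs and Homomorphisms}. Oxford University Press, 2004.

\bibitem{HN} J.~Hubi\v cka and J.~Ne\v set\v ril. All those Ramsey classes (Ramsey classes with closures and forbidden homomorphisms). \emph{Adv. Math.} 356, 2019. Numbering as in arXiv:1606.07979.

\bibitem{Kun} G.~Kun. Constraints, MMSNP and expander relational structures. \emph{Combinatorica} 33, 2013.

\bibitem{MP} A.~Mottet and M.~Pinsker. Smooth approximations and CSPs over finitely bounded homogeneous structures. In \emph{LICS}, 2022. arXiv:2011.03978.

\bibitem{NR} J.~Ne\v set\v ril and V.~R\"odl. Partitions of finite relational and set systems. \emph{J. Combin. Theory Ser. A} 22, 1977.

\bibitem{PRSSW} M.~Pinsker, J.~Rydval, M.~Sch\"obi, C.~Spiess, and P.~Winkler. Three fundamental questions in infinite-domain constraint satisfaction. arXiv:2502.06621. A conference version appeared in \emph{MFCS}, 2025.

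\bibitem{Reingold} O.~Reingold. Undirected connectivity in log-space. \emph{J. ACM} 55, 2008.

\bibitem{Zhuk} D.~Zhuk. A proof of the CSP dichotomy conjecture. \emph{J. ACM} 67, 2020.

\end{thebibliography}

\end{document}
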